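# A Short Proof of the Sharp Minimax Theorem for Regression with Responses Missing at Random and Auxiliary Covariates in the Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Efromovich (2020) state the exact asymptotic minimax mean integrated squared error for a univariate regression function when responses are missing at random and the scale depends on auxiliary covariates. This note gives a short, self-contained proof of both their lower bound and its attainability. The assumptions are theirs: normal errors, known nuisance functions bounded away from zero and infinity, a Riemann integrable information function, and a global, local or shrinking Sobolev class. Every real smoothness $\alpha\ge1$ is covered. The lower bound uses Pinsker's Gaussian series multiplied by one fixed cosine polynomial, so the unit interval is never partitioned. A reflection about the posterior mean accounts for the prior mass outside the class. The upper bound applies one bias–variance inequality twice.

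**Key Words:** Gaussian prior, Heteroscedasticity, MAR, Pinsker constant, Reflection, Sharp minimaxity

## 1. Introduction

The problem is to estimate the function $m$ in the regression model

$$Y=m(X)+\sigma(X,\mathbf Z)\epsilon, \tag{1}$$

where the predictor $X$ and the auxiliary covariates $\mathbf Z$ have a joint density $f^{X,\mathbf Z}$ on $[0,1]^{D+1}$. The response is recorded only when a Bernoulli variable $A$ equals one. It is missing at random (MAR), meaning that

$$\mathbb P(A=1|X,\mathbf Z,Y)=w(X,\mathbf Z). \tag{2}$$

The sample consists of $n$ independent copies of $(X,\mathbf Z,AY,A)$. The risk is the mean integrated squared error $\mathrm{MISE}(\tilde m,m):=\mathbb E\|\tilde m-m\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$.

Pinsker (1980) found the exact asymptotic minimax risk over ellipsoids in Gaussian noise; Tsybakov (2009, Chapter 3) gives a textbook proof. Regression with nonuniform design or nonconstant scale was treated by Golubev and Nussbaum (1990), Efromovich and Pinsker (1996) and Galtchouk and Pergamenshchikov (2009). The closest predecessor of the result considered here is Efromovich (2013, Theorems 2.1 and 2.3), which covers model (1) without missing data. Jiang and Efromovich (2020, Theorem 2.1) state the MAR version and omit the proof; see also the dissertation of Jiang (n.d.).

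The main difficulty is that the information about $m(x)$ varies with $x$. The customary remedy is localization. For example, Galtchouk and Pergamenshchikov (2009, Section 6), who study integer smoothness in a related fixed-design model, split $[0,1]$ into a growing number of subintervals and put a smoothly cut off trigonometric system on each. They apply a van Trees inequality, optimize a doubly indexed array of prior variances, and show that the prior mass outside the class decays faster than every power of $n$. Our comparison is with this scheme; we have not consulted the proofs in the supplement to Efromovich (2013) or in the dissertation.

Two observations replace these steps.

1. Let $h$ be a fixed cosine polynomial lying just below the inverse square root of the information function, and multiply Pinsker's random series by $h$. This makes the expected information matrix at most $n$ times the identity. It also moves each frequency by a bounded amount, so noninteger smoothness and prescribed low frequencies need no special treatment.
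2. Reflecting the parameter about its posterior mean shows that prior mass $p$ outside the class costs at most a factor $1-\sqrt{6p}$ in the Bayes risk. Hence $p\to0$ is enough, at any speed, and estimators need not be truncated or projected.

Several ingredients are borrowed. The filter and the prior variances are Pinsker's. Random trigonometric series multiplied by a fixed function have served as priors in density estimation, for instance in Dalelane (2005). Pathak, Wainwright and Xiao (2024) use Gaussian posteriors given a random design to bound minimax risks over ellipsoids. Our bound on the posterior variance is the Gaussian case of the van Trees inequality (Gill and Levit 1995), and the reflection is a symmetry argument in the spirit of Anderson (1955). Inverse-variance weighting of residuals from a pilot estimate is taken from Efromovich (2013) and Jiang and Efromovich (2020). The contribution of this note is the combination of observations 1 and 2 into a short proof. None of the cited results is used as a step in it.

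Section 2 states the theorem, Section 3 proves it, and Section 4 concludes.

Following Efromovich (2013), a *dealer's estimator* is one that may use the sample, the functions $f^{X,\mathbf Z},w,\sigma$, and all parameters of the function class. Limits are taken as $n\to\infty$, with $f^{X,\mathbf Z},w,\sigma,\alpha,Q$ held fixed.

## 2. Asymptotic Theory

Let $\varphi_0:=1$ and $\varphi_j(x):=2^{1/2}\cos(\pi jx)$, $j\ge1$, be the cosine basis of $L_2[0,1]$. For real $\alpha\ge1$ set

$$\langle u,v\rangle_\alpha:=\sum_{j\ge0}[1+(\pi j)^{2\alpha}]\langle u,\varphi_j\rangle\langle v,\varphi_j\rangle,\qquad \|u\|_\alpha^2:=\langle u,u\rangle_\alpha .$$

Take a bounded pivot function $m_0$, a constant $Q>0$, integers $M_n$ and numbers $\rho_n$ such that

$$0\le M_n\le n^{1/(2\alpha+1)}/\ln^2 n,\qquad n^{-1/(2\alpha+1)}\ln n<\rho_n\le\infty. \tag{3}$$

With $m_*:=\sum_{j<M_n}\langle m_0,\varphi_j\rangle\varphi_j$, the function class is

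$$\mathcal F:=\Big\{m_*+g:\ g=\sum_{j\ge M_n}\theta_j\varphi_j,\ \ \|g\|_\alpha^2\le Q,\ \ \|g\|_\infty<\rho_n\Big\}. \tag{4}$$

The choice $M_n=0$, $\rho_n=\infty$ gives the whole Sobolev ellipsoid.

**Assumption 2.1.** *The error $\epsilon$ is standard normal and independent of $(X,\mathbf Z)$.*

**Assumption 2.2.** *On $[0,1]^{D+1}$ the functions $f^{X,\mathbf Z}$, $w\le 1$ and $\sigma$ are bounded away from zero and infinity. The information function*

$$\mathcal I(x):=\int_{[0,1]^D}f^{X,\mathbf Z}(x,\mathbf z)w(x,\mathbf z)\sigma^{-2}(x,\mathbf z)\,d\mathbf z$$

*is Riemann integrable on $[0,1]$.*

Define the coefficient of difficulty and the Pinsker constant by

$$d:=\int_0^1\frac{dx}{\mathcal I(x)},\qquad P(\alpha,Q):=\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}[Q(2\alpha+1)]^{1/(2\alpha+1)},$$

and put $R_n:=P(\alpha,Q)(d/n)^{2\alpha/(2\alpha+1)}$.

**Theorem 2.1.** *Consider the model (1)–(2) under Assumptions 2.1 and 2.2, and the class (4) with $\alpha\ge1$ and (3). Then*

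$$\inf_{\tilde m}\sup_{m\in\mathcal F}\mathrm{MISE}(\tilde m,m)\ge R_n(1+o(1)), \tag{5}$$

*where the infimum is over all dealer's estimators. Moreover, there is a dealer's estimator $\check m$ such that*

$$\sup_{m\in\mathcal F}\mathrm{MISE}(\check m,m)\le R_n(1+o(1)). \tag{6}$$

For $\alpha>1$ this is Theorem 2.1 of Jiang and Efromovich (2020). The endpoint $\alpha=1$ needs no extra work.

## 3. Proofs

The dealer can subtract $A_lm_*(X_l)$ from $A_lY_l$ and add $m_*$ back to any estimate. We therefore assume $m_*=0$.

Write $\sigma_l:=\sigma(X_l,\mathbf Z_l)$, and call $\mathcal D:=\{(X_l,\mathbf Z_l,A_l)\}_{l\le n}$ the design. By (2) and Assumption 2.1, the law of $\mathcal D$ does not depend on $m$, and the errors $\epsilon_l$ are independent of $\mathcal D$. The nuisance functions enter through the identity

$$\mathbb E\{A_l\sigma_l^{-2}u(X_l)\}=\int_0^1\mathcal I(x)u(x)\,dx, \tag{7}$$

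valid for integrable $u$.

Both bounds use Pinsker's cutoff and weights,

$$J:=\Big[\frac{(\alpha+1)(2\alpha+1)Qn}{\alpha\pi^{2\alpha}d}\Big]^{1/(2\alpha+1)},\qquad \lambda_j:=\max\{0,\,1-(j/J)^\alpha\}.$$

Substitution gives $R_n=\frac{\alpha}{\alpha+1}\frac{dJ}{n}=(2\alpha+1)Q(\pi J)^{-2\alpha}$. Since $\int_0^1(1-t^\alpha)dt=\frac{\alpha}{\alpha+1}$ and $\int_0^1t^\alpha(1-t^\alpha)dt=\frac{\alpha}{(\alpha+1)(2\alpha+1)}$, Riemann sums yield

$$\frac dn\sum_j\lambda_j\sim R_n,\qquad \frac dn\sum_j\lambda_j(1-\lambda_j)\sim\frac{R_n}{2\alpha+1}=\frac{Q}{(\pi J)^{2\alpha}}. \tag{8}$$

All summands lie in $[0,1]$, so (8) remains true after deleting $o(J)$ of them.

### 3.1 A Finite-Sample Lower Bound

**Lemma 3.1.** *Let $h$ be continuous with $\mathcal Ih^2\le1$ on $[0,1]$. Let $B$ be a finite set of frequencies, and let $\xi_j\sim N(0,\tau_j^2)$, $j\in B$, be independent with $\tau_j>0$. Put*

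$$g:=h\sum_{j\in B}\xi_j\varphi_j,\qquad p:=\mathbb P(g\notin\mathcal F).$$

*Under Assumptions 2.1 and 2.2, every dealer's estimator $\tilde m$ satisfies*

$$\sup_{m\in\mathcal F}\mathrm{MISE}(\tilde m,m)\ge\big(1-\sqrt{6p}\,\big)\sum_{j\in B}\frac{\|h\varphi_j\|^2}{n+\tau_j^{-2}}. \tag{9}$$

*Proof.* We may assume $6p<1$. Draw $g$ independently of the design and the errors, and generate the sample with $m=g$. Given $\mathcal D$, this is a normal linear model with a normal prior. The posterior of $(\xi_j)$ is therefore normal with covariance matrix $\Gamma^{-1}$, where

$$\Gamma_{jk}:=\tau_j^{-2}I(j=k)+\sum_{l=1}^nA_l\sigma_l^{-2}h^2(X_l)\varphi_j(X_l)\varphi_k(X_l)$$

and $I(\cdot)$ is the indicator. Write $g=\bar g+e$, where $\bar g$ is the posterior mean. Given the sample, $e$ is a centered Gaussian process whose law depends only on $\mathcal D$.

*Reflection.* Set $g^\circ:=\bar g-e$ and $\Omega:=\{g\in\mathcal F,\ g^\circ\in\mathcal F\}$. Exchanging $g$ and $g^\circ$ preserves both $\Omega$ and their joint law with the sample. Hence, by the parallelogram law,

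$$\sup_{m\in\mathcal F}\mathrm{MISE}(\tilde m,m)\ge\mathbb E\{\|\tilde m-g\|^2I(\Omega)\}
=\tfrac12\mathbb E\{(\|\tilde m-g\|^2+\|\tilde m-g^\circ\|^2)I(\Omega)\}\ge\mathbb E\{\|e\|^2I(\Omega)\}.$$

Given $\mathcal D$, both $g$ and $g^\circ$ have the prior law, so $\mathbb P(\Omega^c|\mathcal D)\le2p$. Minkowski's inequality and the normal fourth moment give

$$[\mathbb E\{\|e\|^4|\mathcal D\}]^{1/2}\le\int_0^1[\mathbb E\{e^4(x)|\mathcal D\}]^{1/2}dx=\sqrt3\,\mathbb E\{\|e\|^2|\mathcal D\}.$$

The Cauchy–Schwarz inequality, applied given $\mathcal D$, now shows that $\mathbb E\{\|e\|^2I(\Omega^c)\}\le\sqrt{6p}\,\mathbb E\|e\|^2$. Thus

$$\sup_{m\in\mathcal F}\mathrm{MISE}(\tilde m,m)\ge\big(1-\sqrt{6p}\,\big)\mathbb E\|e\|^2. \tag{10}$$

*Posterior variance.* For any nonrandom vector $\mathbf c=(c_j)_{j\in B}$, identity (7) and the bound $\mathcal Ih^2\le1$ give

$$\mathbb E\{\mathbf c^\top\Gamma\mathbf c\}=\sum_jc_j^2\tau_j^{-2}+n\int_0^1\mathcal Ih^2\Big(\sum_jc_j\varphi_j\Big)^2dx\le\sum_j(n+\tau_j^{-2})c_j^2 .$$

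Fix $x$, and take $v_j:=h(x)\varphi_j(x)$ and $c_j:=v_j/(n+\tau_j^{-2})$. Since $(\mathbf v-\Gamma\mathbf c)^\top\Gamma^{-1}(\mathbf v-\Gamma\mathbf c)\ge0$,

$$\mathbb E\{e^2(x)\}=\mathbb E\{\mathbf v^\top\Gamma^{-1}\mathbf v\}\ge2\mathbf c^\top\mathbf v-\mathbb E\{\mathbf c^\top\Gamma\mathbf c\}\ge\sum_{j\in B}\frac{h^2(x)\varphi_j^2(x)}{n+\tau_j^{-2}}.$$

Integrating over $x$ and using (10) proves (9). ∎

### 3.2 Proof of the Lower Bound (5)

*The multiplier.* The function $q:=\mathcal I^{-1/2}$ is Riemann integrable and bounded away from zero. So for any $0<\eta<\frac12\inf q$ there is a continuous $u$ with $\inf q\le u\le q$ and $\int_0^1(q-u)\le\eta$: take a lower Darboux step function and lower it continuously near its jumps. The Weierstrass theorem in the variable $\cos(\pi x)$ provides a cosine polynomial $h$ with $u-2\eta\le h\le u-\eta$. Then $0<h<q$ and $\int_0^1(q-h)\le3\eta$. Therefore

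$$\mathcal Ih^2\le1,\qquad \kappa:=\|h\|^2/d<1,$$

and $\kappa\to1$ as $\eta\to0$.

Fix such an $h$, of degree $K$ say. It does not depend on $n$, and the constants below may depend on it. For $j>K$,

$$h\varphi_j\in\mathrm{span}\{\varphi_i:|i-j|\le K\},\qquad\|h\varphi_j\|^2=\kappa d. \tag{11}$$

The first statement is the product formula for cosines. The second holds because $\varphi_j^2=1+\cos(2\pi jx)$ and $h^2$ has degree $2K<2j$.

*The prior.* We apply Lemma 3.1 with

$$B:=\{j:\ J/\sqrt{\ln n}\le j<J\},\qquad \tau_j^2:=\frac{\lambda_j}{n(1-\lambda_j)}.$$

Then $(n+\tau_j^{-2})^{-1}=\lambda_j/n$. By (11) and (8), the sum in (9) equals $\kappa(d/n)\sum_{j\in B}\lambda_j\sim\kappa R_n$. Since $\kappa$ is arbitrarily close to one, (5) follows once we show that $p\to0$. We check the three constraints in (4).

*Low frequencies.* By (11), all frequencies of $g$ are at least $J/\sqrt{\ln n}-K$. By (3), this exceeds $M_n$ for large $n$.

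*The ellipsoid.* Put $G_{jk}:=\tau_j\tau_k\langle h\varphi_j,h\varphi_k\rangle_\alpha$. Then $\|g\|_\alpha^2$ is the quadratic form with matrix $G$ in the independent standard normal variables $\xi_j/\tau_j$. By (11), $G_{jk}=0$ for $|j-k|>2K$. Also by (11), uniformly in $j\in B$,

$$G_{jj}\sim\kappa d\,\tau_j^2(\pi j)^{2\alpha}=\kappa\frac dn(\pi J)^{2\alpha}\lambda_j(1-\lambda_j)=O(1/J).$$

Using (8) and $G_{jk}^2\le G_{jj}G_{kk}$, we obtain

$$\mathbb E\|g\|_\alpha^2=\sum_jG_{jj}\to\kappa Q<Q,\qquad \mathrm{Var}(\|g\|_\alpha^2)=2\sum_{j,k}G_{jk}^2=O(1/J).$$

Chebyshev's inequality gives $\mathbb P(\|g\|_\alpha^2>Q)\to0$.

*The sup norm.* Let $r_n:=n^{-1/(2\alpha+1)}\ln n$, so that $r_n<\rho_n$ and $r_n\asymp J^{-1}\ln n$. If $\|g\|_\alpha^2\le Q$, then $\|g'\|^2\le Q$ because $\alpha\ge1$. In that case, for large $n$,

$$\|g\|_\infty\le\max_{1\le k\le n}|g(k/n)|+(Q/n)^{1/2}\le\max_{1\le k\le n}|g(k/n)|+r_n/2 .$$

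For $j\in B$ we have $\tau_j^2\le n^{-1}(\ln n)^{\alpha/2}$, and $J/n\asymp J^{-2\alpha}$. So each $g(x)$ is a centered normal variable with variance at most

$$2\|h\|_\infty^2\frac Jn(\ln n)^{\alpha/2}=O\big((J^{-2}\sqrt{\ln n})^\alpha\big)=O\big(J^{-2}\sqrt{\ln n}\big).$$

The normal tail bound and a union bound give, for some $c>0$,

$$\mathbb P\Big(\max_{1\le k\le n}|g(k/n)|>r_n/2\Big)\le2n\exp\{-c(\ln n)^{3/2}\}\to0 .$$

Hence $p\to0$, and (5) is proved. ∎

### 3.3 Proof of the Upper Bound (6)

Since $m_*=0$, it suffices to bound the risk uniformly over $\|m\|_\alpha^2\le Q$. Write $\theta_j:=\langle m,\varphi_j\rangle$. For a nonrandom cosine polynomial $u$ and a set $L$ of observation indices, define

$$\hat\theta_j:=\langle u,\varphi_j\rangle+\frac1{|L|}\sum_{l\in L}\frac{A_l[Y_l-u(X_l)]\varphi_j(X_l)}{\sigma_l^2\,\mathcal I(X_l)},\qquad T_L(u):=\sum_{j<J}\lambda_j\hat\theta_j\varphi_j .$$

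By (7), each term of the sum over $l$ has mean $\langle m-u,\varphi_j\rangle$, so $\hat\theta_j$ is unbiased for $\theta_j$. Again by (7), each term has second moment

$$\mathbb E\Big\{\frac{A_l\varphi_j^2(X_l)}{\sigma_l^2\,\mathcal I^2(X_l)}\Big[1+\frac{(m-u)^2(X_l)}{\sigma_l^2}\Big]\Big\}\le d_j+C\|m-u\|^2,$$

where $d_j:=\int_0^1\varphi_j^2\mathcal I^{-1}dx\le2d$ and $C:=2/(\inf\sigma^2\,\inf\mathcal I)$.

Since $0\le1-\lambda_j\le(j/J)^\alpha$, the squared bias of $T_L(u)$ is $\sum_j(1-\lambda_j)^2\theta_j^2\le Q(\pi J)^{-2\alpha}=R_n/(2\alpha+1)$. Parseval's identity now gives

$$\mathbb E\|T_L(u)-m\|^2\le\frac{R_n}{2\alpha+1}+\frac1{|L|}\sum_{j<J}\lambda_j^2\big(d_j+C\|m-u\|^2\big). \tag{12}$$

Let $L_1$ index the first $\lceil\sqrt n\,\rceil$ observations and $L_2$ the rest. The dealer's estimator is

$$\check m:=T_{L_2}\big(T_{L_1}(0)\big).$$

First apply (12) with $L=L_1$ and $u=0$. Since $\|m\|^2\le Q$ and $J=O(n^{1/3})$, we get $\mathbb E\|T_{L_1}(0)-m\|^2\le\delta_n$ for a sequence $\delta_n\to0$ that does not depend on $m$.

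Then apply (12) with $L=L_2$ and $u=T_{L_1}(0)$, conditionally on the first subsample. Taking expectations,

$$\mathrm{MISE}(\check m,m)\le\frac{R_n}{2\alpha+1}+\frac1{|L_2|}\sum_{j<J}\lambda_j^2(d_j+C\delta_n).$$

By the Riemann–Lebesgue lemma, $d_j=d+\int_0^1\cos(2\pi jx)\mathcal I^{-1}(x)dx\to d$ as $j\to\infty$. As $|L_2|\sim n$, the last term equals $(d/n)\sum_j\lambda_j^2+o(J/n)$. Subtracting the two relations in (8) shows that this is $\frac{2\alpha}{2\alpha+1}R_n(1+o(1))$. This proves (6) and completes the proof of Theorem 2.1. ∎

## 4. Conclusion and Future Work

The proof shows where each hypothesis is used. The missing mechanism and the auxiliary covariates act through identity (7). Riemann integrability serves only to place a cosine polynomial below $\mathcal I^{-1/2}$. Normality is needed only for the lower bound, since Section 3.3 uses just the first two conditional moments of the error.

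This note concerns dealer's estimators. It does not reprove the adaptation results of Jiang and Efromovich (2020, Propositions 2.1 and 2.2), in which the smoothness or the nuisance functions are unknown. It would be useful to know whether those results admit a similarly short treatment.

## REFERENCES

Anderson, T. W., (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6 (2): 170–176.

Dalelane, C., (2005), "Exact minimax risk for density estimators in non-integer Sobolev classes," arXiv:math/0504383.

Efromovich, S., (2013), "Nonparametric regression with the scale depending on auxiliary variable," *The Annals of Statistics*, 41 (3): 1542–1568.

Efromovich, S., and Pinsker, M., (1996), "Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression," *Statistica Sinica*, 6 (4): 925–942.

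Galtchouk, L., and Pergamenshchikov, S., (2009), "Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression," *Journal of the Korean Statistical Society*, 38 (4): 305–322; arXiv:1002.1537.

Gill, R. D., and Levit, B. Y., (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1 (1–2): 59–79.

Golubev, G. K., and Nussbaum, M., (1990), "A risk bound in Sobolev class regression," *The Annals of Statistics*, 18 (2): 758–778.

Jiang, T., (n.d.), *Nonparametric Regression With the Scale Depending on Auxiliary Covariates and Missing Data*, dissertation, The University of Texas at Dallas.

Jiang, T., and Efromovich, S., (2020), "Nonparametric regression with response missing at random and the scale depending on auxiliary covariates," in *JSM Proceedings*, American Statistical Association.

Pathak, R., Wainwright, M. J., and Xiao, L., (2024), "Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints," *The Annals of Statistics*, 52 (6).

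Pinsker, M., (1980), "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, 16 (2): 52–68.

Tsybakov, A. B., (2009), *Introduction to Nonparametric Estimation*, New York, NY: Springer.
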